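# On the Sparsistency of the Group Lasso beyond the Eigenvalue and Irrepresentable Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give matching necessary and sufficient conditions for model selection consistency of the group-lasso with large groups. No irrepresentable condition is assumed, and the active columns may be linearly dependent. For fixed designs, the conditions are read off a deterministic convex program. For Gaussian designs, we find the sample size threshold, with its constant, as an explicit function of the block norms. The threshold can be of smaller order than the number of non-zero coefficients. No selector can lower it by more than a factor of two, and none can lower it at all, to first order, when the block norms are comparable.

**AMS subject classifications:** Primary 62J05; secondary 62J07, 62F12.
**Keywords and phrases:** Group-Lasso, Model Selection, Sparsity, Sharp Thresholds, Minimax Lower Bounds.

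## 1. Introduction

Much of the appeal of the lasso (Tibshirani, 1996) comes from its ability to identify the relevant predictors, a property known as sparsistency. The conditions for it are well understood (Zhao and Yu, 2006; Wainwright, 2009). The active columns of the design should be well conditioned, the other columns should satisfy an irrepresentable condition, and the non-zero coefficients should not be too small.

The theory of the group-lasso of Yuan and Lin (2006) has followed the same pattern. Bach (2008) treated a fixed number of groups, and Nardi and Rinaldo (2008, Theorem 4.2) proved sparsistency when the number and the sizes of the groups grow. Later work covers multivariate regression (Obozinski et al., 2011) and the thresholded, adaptive and square-root versions of the estimator (Lounici et al., 2011; Wei and Huang, 2010; Bunea et al., 2014). All of these high-dimensional results need the active columns to be linearly independent. Poon and Peyré (2023) weaken that requirement in a small-noise analysis. For orthogonal designs, the signal strength needed to detect large groups was studied by Kolar et al. (2011) and Butucea et al. (2023). In models with repeated measurement vectors, Pal and Vaidyanathan (2015) and Ramesh et al. (2021) showed that second-moment methods can find a support from fewer measurements than there are non-zero coefficients. The bounds of Ramesh et al. hold up to constants and deteriorate with the ratio of the largest to the smallest coefficient.

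Our aim is to determine when the group-lasso is sparsistent once the two classical design conditions are dropped. For an arbitrary fixed design, we prove a two-sided criterion that contains the theorem of Nardi and Rinaldo and is explicit and asymptotically exact for large groups. For Gaussian designs, we compute the sample size threshold and prove a lower bound for all selectors. For instance, suppose that $s$ out of $M$ groups of size $m\gg\log M$ are active, each with norm $b$. Unless the noise level $\sigma$ is very small, the threshold for both the group-lasso and the best selector is

$$2\sqrt m\,\big(\sqrt{\log M}+\sqrt{\log s}\big)\big(s+\sigma^2/b^2\big).$$

Linear independence of the active columns would instead require $n\ge sm$. To our knowledge, no sharp threshold for the group-lasso was previously available for $n<sm$.

The proofs use several known ideas. The ridge representation of the group-lasso appears in Micchelli and Pontil (2005), Bach (2008) and Ignatiadis and Lolas (2020). Gaussian concentration is applied to penalized fits in Bellec and Tsybakov (2017). We also use the min-max comparison of Gordon (1988) and Thrampoulidis et al. (2015), single-swap lower bounds as in Fletcher et al. (2009), and the combination of a second moment bound with concentration due to Frieze (1990).

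Section 2 sets the notation. Section 3 deals with fixed designs and Section 4 with Gaussian designs. The proofs are in Section 5 and the Appendix.

## 2. The Group-Lasso Settings

The $n\times d$ design matrix $X$ consists of $n\times d_h$ blocks $X_h$, $h\in\mathcal H$. We observe

$$Y=X\beta^0+\epsilon, \tag{1}$$

and assume throughout that

(N) $\epsilon\sim N(0,\sigma^2I_n)$, with $\sigma>0$.

Let $\mathcal H_0=\{h:\beta^0_h\ne0\}$, $s=|\mathcal H_0|$, $d_0=\sum_{h\in\mathcal H_0}d_h$ and $L=\log|\mathcal H|$, where $1\le s<|\mathcal H|$. For every $h\in\mathcal H$, put $A_h=\mathcal H_0\setminus\{h\}$. Norms are Euclidean or operator norms, $C$ denotes absolute constants, and all other quantities may depend on $n$.

For positive $\lambda$ and $\lambda_h$, the group-lasso solves

$$\min_\beta\ \frac1{2n}\|Y-X\beta\|^2+\lambda\sum_h\lambda_h\|\beta_h\|. \tag{2}$$

Let $\mathcal O$ be the event that some solution has block support $\mathcal H_0$, and $\mathcal O^*$ the event that every solution does. Let $C_{\min}\ge0$ be the smallest eigenvalue of $X_{\mathcal H_0}^\top X_{\mathcal H_0}/n$. Nardi and Rinaldo (2008) show that $\mathbb P(\mathcal O)\to1$ if $X_h^\top X_h=nI$ for all $h$ and

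(S1) $C_{\min}$ is bounded away from zero;

(S2) $\sqrt{(\log d_0)/n}+\sqrt{d_0}\,\lambda\max_{h\in\mathcal H_0}\lambda_h=o(\min_{h\in\mathcal H_0}\|\beta^0_h\|_\infty)$;

(S3) $\|X_h^\top X_{\mathcal H_0}(X_{\mathcal H_0}^\top X_{\mathcal H_0})^{-1}\|\le(1-\nu)(\sum_{k\in\mathcal H_0}\lambda_k^2)^{-1/2}$ for a fixed $\nu>0$ and all $h\notin\mathcal H_0$;

(S4) $\max_{h\notin\mathcal H_0}d_h\log(d-d_0)/(n\lambda^2\lambda_h^2)\to0$.

We read their theorem with the conventions used in its proof: $\sigma$ is fixed, $d_0\ge2$, $d-d_0\ge2$, and $\lambda_h\ge1$ for $h\notin\mathcal H_0$.

## 3. Fixed Designs

In this section $X$ is deterministic and subject only to the normalization $X_h^\top X_h=nI$. Write

$$U_h=X_h/\sqrt n,\qquad w_h=\sqrt n\,\lambda\lambda_h,\qquad \mu=X\beta^0.$$

For $A\subseteq\mathcal H_0$, let $\Pi_A$ be the projection onto the column space of $U_A$. Let $r_A$ be the residual of (2) when only the blocks in $A$ are used. The *score* of group $h$ is $T_h=\|U_h^\top r_{A_h}\|$.

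To evaluate the scores, set $R(\theta)=(I+\sum_{k\in A_h}\theta_kU_kU_k^\top)^{-1}$ and consider the deterministic convex program

$$\min_{\theta\in[0,\infty)^{A_h}}\ \mu^\top R(\theta)\mu+\sigma^2\operatorname{tr}R(\theta)+\sum_{k\in A_h}w_k^2\theta_k. \tag{3}$$

With $R$ evaluated at a minimizer and $\|\cdot\|_F$ the Frobenius norm, define

$$\tau_h^2=\|U_h^\top R\mu\|^2+\sigma^2\|U_h^\top R\|_F^2. \tag{4}$$

Further, let $\rho_h=\|U_h^\top\Pi_{A_h}\|\le1$ and

$$\Delta^2=\min\left\{\frac{2\sigma^2s}{C_{\min}},\ \frac{\sigma\sqrt{\log(es)}}{\min_{k\in\mathcal H_0}w_k}\Big(\|\mu\|^2+\sigma^2\min(n,d_0)\Big)\right\},$$

which is finite even if $C_{\min}=0$. Finally, put $(e_h,s_h)=(1,s)$ for $h\in\mathcal H_0$ and $(e_h,s_h)=(-1,|\mathcal H|-s)$ otherwise.

**Theorem 3.1.** *Let $0<\delta<1$.*

*(i) We have $\mathbb P(\mathcal O^*)\ge1-2\delta$ if*

$$e_h(\mathbb ET_h-w_h)\ge\sigma\sqrt{2\log(s_h/\delta)}\quad\text{for all }h. \tag{5}$$

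*(ii) We have $\mathbb P(\mathcal O)\le\delta$ if $e_h(\mathbb ET_h-w_h)\le-\sigma\sqrt{2\log(1/\delta)}$ for some $h$.*

*(iii) For every $h$,*

$$|\mathbb ET_h-\tau_h|\le\sigma+\rho_h\Delta. \tag{6}$$

Letting $\delta\to0$ slowly gives an explicit criterion.

**Corollary 3.2.** *Suppose that $\max_h(\sigma\sqrt L+\rho_h\Delta)/w_h\to0$, and let $\kappa=\min_he_h(\tau_h/w_h-1)$. Then $\mathbb P(\mathcal O^*)\to1$ if $\liminf\kappa>0$, and $\mathbb P(\mathcal O)\to0$ if $\limsup\kappa<0$.*

The theorem of Nardi and Rinaldo is a special case of Theorem 3.1.

**Proposition 3.3.** *Conditions (S1)–(S4) imply (5) for some sequence $\delta\to0$.*

**Remarks.**

1. Parts (i) and (ii) follow quickly from concentration. The main point is (iii). Under (S1), it replaces the group-lasso by a non-random ridge smoother, with an error that does not depend on the group sizes.
2. Let $w_h\ge\sigma\sqrt{d_h}$. Under (S1), Corollary 3.2 applies whenever $s+L=o(\min_hd_h)$, however the inactive groups are correlated with the active ones. Without (S1), it applies to every design with $d_h=m$, $\|\mu\|^2=O(\sigma^2sm)$ and $s^2\log(es)+L=o(m)$.
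3. The quantity $\tau_h$ includes the noise. For orthogonal groups, $\rho_h=0$ and $\tau_h^2=n\|\beta^0_h\|^2+\sigma^2d_h$. A large group can therefore be selected even though its signal is far below the penalty level.

## 4. Gaussian Designs

We now allow many active groups and very few observations. Assume

(G1) the entries of $X$ are independent $N(0,1)$ variables, independent of $\epsilon$; $d_h=m$ for all $h$; $s\le|\mathcal H|/2$; $L\to\infty$ and $m/L\to\infty$.

Label the active groups $1,\dots,s$ so that the norms $b_k=\|\beta^0_k\|$ satisfy $b_1\le\dots\le b_s$. We also require that the noise is not negligible compared with the weakest group:

(G2) $b_1^2\big(\sqrt s+\sqrt{m/L}\big)=o(\sigma^2)$.

This places no restriction on $b_2,\dots,b_s$.

### 4.1. The Sparsistency Threshold

We choose $\lambda$ through the square-root formulation of Bunea et al. (2014):

$$\min_\beta\ \|Y-X\beta\|+a\sum_h\|\beta_h\|,\qquad a^2=m+2\sqrt{m(L+\sqrt L)}+2(L+\sqrt L). \tag{7}$$

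By the subgradient conditions, a solution with residual $r\ne0$ solves (2) with $\lambda\lambda_h=a\|r\|/n$. This tuning does not use $\sigma$, $s$ or $\beta^0$. In this section, $\mathcal O$ and $\mathcal O^*$ refer to (7). Define

$$t_*=\max_{1\le k\le s}\frac{2\sqrt m\,(\sqrt L+\sqrt{\log k})}{b_k^2}, \tag{8}$$

$$\psi(x)=2\Big(1-\frac1{\sqrt{1+x}}\Big),\qquad N(t)=\sigma^2t+m\sum_{k=1}^s\psi\Big(\frac{tb_k^2}m\Big),\qquad n_*=N(t_*). \tag{9}$$

**Theorem 4.1.** *Assume (G1) and (G2), and fix $\nu\in(0,1)$.*

*(i) If $n\ge(1+\nu)n_*$, then, with probability tending to one, every solution of (7) has a non-zero residual and block support $\mathcal H_0$.*

*(ii) If $\nu n_*\le n\le(1-\nu)n_*$ and $\|\beta^0\|^2/\sigma^2=o(\sqrt{n/L})$, then $\mathbb P(\mathcal O)\to0$.*

### 4.2. Optimality

Let

$$N_0(t)=\sigma^2t+m\sum_{k=1}^s\frac{tb_k^2}{m+tb_k^2},\qquad n_0=N_0(t_*).$$

Since $\psi(x)/2\le x/(1+x)\le\psi(x)$, we have $n_*/2\le n_0\le n_*$. Let $\mathcal B$ be the set of vectors with $s$ non-zero blocks whose norms, in some order, are $b_k(1+u_k)$ with $|u_k|\le3\sqrt{L/m}$.

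**Theorem 4.2.** *Assume (G1), (G2) and $n\le(1-\nu)n_0$ for a fixed $\nu\in(0,1)$. Then every selector $\widetilde{\mathcal H}(X,Y)$, even one that knows $\sigma,b_1,\dots,b_s$, satisfies*

$$\inf_{\beta\in\mathcal B}\mathbb P_\beta\big(\widetilde{\mathcal H}=\{h:\beta_h\neq0\}\big)\to0.$$

**Remarks.**

1. Over $\mathcal B$, the value of $n_*$ varies by a factor $1+o(1)$, so Theorem 4.1(i) holds uniformly on $\mathcal B$. The group-lasso therefore attains the minimax sample size within a factor $2+o(1)$, however unequal the block norms are.
2. If $b_s^2/b_1^2=o(\sqrt{m/L})$, then $t_*b_s^2/m\to0$ and $n_*\sim n_0\sim t_*(\sigma^2+\|\beta^0\|^2)$. The group-lasso is then optimal including the constant. Equal norms give the formula in the Introduction.
3. Take $b_k^2=\sigma^2/s$ with $s\gg\sqrt{m/L}$. Then $n_*\le8s\sqrt{mL}=o(d_0)$. For $(1+\nu)n_*\le n<d_0$, condition (S1) and the restricted eigenvalue condition fail, and (S3) is undefined. Sparsistency holds nonetheless.
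4. An active group contributes at most $2m$ to $n_*$. This is the known cost of a large block in noiseless recovery (Stojnic, 2009; Candès and Recht, 2013). The equation $N(t)=n$ is the large-block form of the state evolution equation for block soft thresholding (see Donoho et al., 2013), and $N_0(t)=n$ is the equation of Tse and Hanly (1999).
5. Theorem 4.1(ii) concerns the tuning in (7); other tunings are covered by Theorem 4.2. When $n_*/n_0$ does not tend to one, we do not know whether some selector attains $n_0$.

## 5. Proofs

If $F$ is a $K$-Lipschitz function of a standard Gaussian vector, the Poincaré and concentration inequalities give

$$\operatorname{Var}F\le K^2,\qquad \mathbb P\big(\pm(F-\mathbb EF)\ge Kx\big)\le e^{-x^2/2}. \tag{10}$$

If also $F\ge0$ and $\bar F=(\mathbb EF^2)^{1/2}$, then $(\bar F-\mathbb EF)^2\le\operatorname{Var}F$, so

$$0\le\bar F-\mathbb EF\le K,\qquad \mathbb E(F-\bar F)^2\le2K^2. \tag{11}$$

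For $Q=\sum_ic_i(Z_i^2-1)$, with $c_i\ge0$ and independent standard normal $Z_i$, Laurent and Massart (2000, Lemma 1) show that

$$\mathbb P\big(Q\ge2\|c\|\sqrt x+2\|c\|_\infty x\big)\le e^{-x},\qquad \mathbb P\big(Q\le-2\|c\|\sqrt x\big)\le e^{-x}. \tag{12}$$

*Proof of Theorem 3.1.* With $\gamma=\sqrt n\beta$, problem (2) minimizes $\frac12\|Y-U\gamma\|^2+\sum_kw_k\|\gamma_k\|$. A vector $\hat\gamma$ with residual $r$ solves the problem restricted to $A$ if and only if

$$\|U_k^\top r\|\le w_k,\qquad \langle U_k^\top r,\hat\gamma_k\rangle=w_k\|\hat\gamma_k\|,\qquad k\in A. \tag{13}$$

Thus $r_A$ is the projection of $Y$ onto the convex set $\{r:\|U_k^\top r\|\le w_k,\ k\in A\}$. It is unique, and each $T_h$ is 1-Lipschitz in $Y$.

Suppose that $e_h(T_h-w_h)>0$ for all $h$. The inequalities for inactive $h$ show that $r_{\mathcal H_0}$ is the residual of the full problem and, by (13), that every solution vanishes off $\mathcal H_0$. If a solution also vanished at some $h\in\mathcal H_0$, it would solve the problem restricted to $A_h$, which gives $T_h\le w_h$. Hence $\mathcal O^*$ holds, and (i) follows from (10) and a union bound.

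On $\mathcal O$, the full residual is $r_{\mathcal H_0}$. So $T_h\le w_h$ for inactive $h$, and $\|U_h^\top r_{\mathcal H_0}\|=w_h$ for active $h$. In the latter case, $T_h<w_h$ would imply $r_{A_h}=r_{\mathcal H_0}$, a contradiction. Hence $e_h(T_h-w_h)\ge0$ for all $h$ on $\mathcal O$, and (10) gives (ii).

For (iii), let $A=A_h$ and $r=r_A$, and let $\theta$ solve (3). Put

$$\tilde r=RY,\qquad \tilde\gamma_k=\theta_kU_k^\top\tilde r,\qquad q_k=\|U_k^\top\tilde r\|.$$

Then $\tilde r=Y-U_A\tilde\gamma$, and $q_k$ is 1-Lipschitz in $Y$. The partial derivative of the objective in (3) is $w_k^2-\mathbb Eq_k^2$. Hence $\bar q_k\le w_k$ for $k\in A$, with equality if $\theta_k>0$.

Let $\xi_k=q_k-w_k$ if $\theta_k>0$, and $\xi_k=(q_k-w_k)_+$ otherwise. The pair $(\tilde\gamma,\tilde r)$ satisfies (13) with the weights $w_k+\xi_k$. Using (13) for both pairs,

$$\|r-\tilde r\|^2=\sum_{k\in A}\langle U_k^\top(r-\tilde r),\tilde\gamma_k-\hat\gamma_k\rangle\le\sum_{k\in A}\xi_k\big(\|\hat\gamma_k\|-\|\tilde\gamma_k\|\big). \tag{14}$$

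We bound the right side in two ways. If $C_{\min}>0$, it is at most $\|\xi\|\,\|r-\tilde r\|/\sqrt{C_{\min}}$. Since $|\xi_k|\le|q_k-\bar q_k|$, (11) yields $\mathbb E\|r-\tilde r\|^2\le2\sigma^2s/C_{\min}$.

For the second bound, note that $\mathbb E(\xi_k\|\tilde\gamma_k\|)=\theta_kw_k(w_k-\mathbb Eq_k)\ge0$, and that

$$\sum_{k\in A}w_k\|\hat\gamma_k\|=\langle\Pi_AY-U_A\hat\gamma,U_A\hat\gamma\rangle\le\tfrac14\|\Pi_AY\|^2.$$

Since $(\xi_k)_+\le(q_k-\mathbb Eq_k)_+$, integrating (10) with a union bound gives $\mathbb E\max_k(\xi_k)_+^2\le2\sigma^2\log(es)$. Also $\mathbb E\|\Pi_AY\|^4\le3(\|\mu\|^2+\sigma^2\min(n,d_0))^2$. Apply the Cauchy–Schwarz inequality in (14). As $\sqrt6/4<1$, we obtain the second term in the definition of $\Delta^2$.

Thus $\mathbb E\|r-\tilde r\|\le\Delta$. Since $r-\tilde r$ lies in the range of $\Pi_A$, we have $|T_h-q_h|\le\rho_h\|r-\tilde r\|$. Finally $\bar q_h=\tau_h$, so (11) gives (6). □

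*Proof of Proposition 3.3.* Let $W^2=\sum_{k\in\mathcal H_0}w_k^2$. We have

$$r_A=(I-\Pi_A)Y+U_A(U_A^\top U_A)^{-1}U_A^\top r_A,\qquad\|U_A^\top r_A\|\le W.$$

For inactive $h$, (S3) and $\lambda_h\geq1$ give $w_h-\mathbb ET_h\ge\nu w_h-\sigma\sqrt{d_h}$. By (S4), this is of larger order than $\sqrt{\log(d-d_0)}$, uniformly in $h$.

For active $h$, the Schur complement $U_h^\top(I-\Pi_{A_h})U_h$ has eigenvalues at least $C_{\min}$. By Jensen's inequality,

$$\mathbb ET_h-w_h\ge C_{\min}\sqrt n\,\|\beta^0_h\|-W/\sqrt{C_{\min}}-W.$$

By (S1) and (S2), this is uniformly of larger order than $\sqrt{\log d_0}$. □

We turn to Gaussian designs. The functions $N$ and $N_0$ are increasing, concave and zero at the origin, and $\psi(x)\le\min(x,2)$. We have $a^2=m+(2+o(1))\sqrt{mL}$ and $2\sqrt{mL}\le t_*b_1^2\le4\sqrt{mL}$. Hence (G1) and (G2) give, for large $n$,

$$n_*\ge\sigma^2t_*\gg m+\sqrt{smL},\qquad n_*\ge s\sqrt{mL}. \tag{15}$$

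By (12), we also have

$$|\mathcal H|\,\mathbb P(\chi^2_m\ge a^2)\le e^{-\sqrt L}\to0. \tag{16}$$

Let $V_A$ be the minimum in (7) when only the blocks in $A$ are used. By convex duality,

$$V_A=\max_{v\in\mathcal V_A}\langle Y,v\rangle,\qquad \mathcal V_A=\{v:\|v\|\le1,\ \|X_k^\top v\|\le a\text{ for }k\in A\}.$$

Let $v_A$ be the maximizer of least norm, which is a function of $(Y,X_A)$. For any minimizer $\hat\beta$ with residual $r$ and any $v\in\mathcal V_A$,

$$V_A-\langle Y,v\rangle=\big(\|r\|-\langle r,v\rangle\big)+\sum_{k\in A}\big(a\|\hat\beta_k\|-\langle X_k^\top v,\hat\beta_k\rangle\big), \tag{17}$$

and every bracket is non-negative. In particular, $v_A=r/\|r\|$ if $r\ne0$.

For $A\subseteq\mathcal H_0$, put $\sigma_A^2=\sigma^2+\sum_{k\in\mathcal H_0\setminus A}b_k^2$ and $g_A=(Y-X_A\beta^0_A)/\sigma_A$. The vector $g_A$ is standard Gaussian and independent of $X_A$. The next lemma is proved in the Appendix.

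**Lemma 5.1.** *Assume (G1), $m=o(n)$ and $s\sqrt{mL}=O(n)$. There are deterministic numbers $t_A>0$ such that, with $\omega_A=\sigma_A^2t_A$,*

$$\omega_A+m\sum_{k\in A}\psi(t_Ab_k^2/m)=(1+o(1))\,n \tag{18}$$

*uniformly in $A\subseteq\mathcal H_0$. Let $\mathcal A$ be a family of such sets with $\min_{A\in\mathcal A}\omega_A/\sqrt{nL}\to\infty$. For large $n$ and each $A\in\mathcal A$, outside an event of probability $Ce^{-2L}$, the residual $r$ of every minimizer for $V_A$ satisfies*

$$\|r\|\ge\frac n{9\sqrt{t_A}},\qquad\text{and}\qquad\langle g_A,v_A\rangle=(1+o(1))\sqrt{\omega_A}, \tag{19}$$

*where the $o(1)$ term is bounded deterministically and uniformly in $A$.*

*Proof of Theorem 4.1.* By (15), the first hypotheses of Lemma 5.1 hold in both parts. For active $h$, write $t_h=t_{A_h}$ and $v_h=v_{A_h}$. Let $x_h=X_h\beta^0_h/b_h$ and $X_h'=X_hE_h$, where the columns of $E_h$ form an orthonormal basis of $(\beta_h^0)^\perp$. Then $x_h=(b_hg_{A_h}+\sigma g'_h)/\sigma_{A_h}$, where $g_h'$ and $X_h'$ have independent standard normal entries and are independent of $(Y,X_{A_h})$.

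By (10), $\max_h|\langle g_h',v_h\rangle|\le2\sqrt L$ with probability tending to one. On that event, whenever (19) holds for $A_h$,

$$\|X_h^\top v_h\|^2=\Big((1+o(1))\,b_h\sqrt{t_h}+O(\sqrt L)\Big)^2+Q_h,\qquad Q_h=\|X_h'^\top v_h\|^2. \tag{20}$$

Given $(Y,X_{A_h})$ with $\|v_h\|=1$, the variable $Q_h$ is $\chi^2_{m-1}$.

*Part (i).* Let $t^+=(1+\nu/2)t_*$. By concavity, $N(t^+)\le(1-\nu/4)n$. By (18), $N(t_{\mathcal H_0})=(1+o(1))n$ and $N(t_h)+t_hb_h^2\ge(1-o(1))n$. Therefore $t_{\mathcal H_0}\ge t^+$ and, for each active $h$,

$$t_h\ge t^+\quad\text{or}\quad t_hb_h^2\ge\nu n/5. \tag{21}$$

If $t_A\ge t^+$, then $\omega_A\ge\sigma^2t_*$, while $n\le2\omega_A+4sm$ by (18). So (15) gives $\omega_A\gg\sqrt{nL}$. In the second case of (21), the same conclusion follows from $\omega_{A_h}\ge\nu n/5$. By a union bound, (19) holds for $\mathcal H_0$ and all $A_h$ with probability tending to one.

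By (8), (21) and $n\gg m$, we have $t_hb_h^2\ge(2+\nu)\sqrt m(\sqrt L+\sqrt{\log h})$ for $1\le h\le s$. Apply (12) to $Q_h$ with $x=\log h+\sqrt L$. Outside probability $(1+L)e^{-\sqrt L}$, all active $h$ satisfy $Q_h\ge m-2\sqrt{m\log h}-o(\sqrt{mL})$. Then (20) gives

$$\min_{h\in\mathcal H_0}\|X_h^\top v_h\|^2\ge m+(2+\nu-o(1))\sqrt{mL}>a^2. \tag{22}$$

The inactive blocks are independent of $v_{\mathcal H_0}$. By (16), $\|X_j^\top v_{\mathcal H_0}\|<a$ for all $j\notin\mathcal H_0$ with probability tending to one. Then $v_{\mathcal H_0}$ is a dual maximizer for the full problem. By (17), every solution vanishes off $\mathcal H_0$, and by (19) its residual is non-zero. If a solution vanished at an active $h$, it would be a minimizer for $V_{A_h}$. This would give $v_h=v_{\mathcal H_0}\in\mathcal V_{\mathcal H_0}$, contradicting (22).

*Part (ii).* It suffices to find an active $h$ with $\|X_h^\top v_h\|<a$. Indeed, $v_h$ is then a maximizer over $\mathcal V_{\mathcal H_0}$, so by (17) every minimizer for $V_{\mathcal H_0}$ vanishes at $h$.

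By (18) and $\psi(x)\le x$, uniformly in $A$,

$$N(t_A)\le(1+o(1))n,\qquad n\le(1+o(1))\,t_A(\sigma^2+\|\beta^0\|^2).$$

The first inequality and concavity give $t_A\le(1-\nu/2)t_*$. The second gives $\omega_A\ge\sigma^2t_A\gg\sqrt{nL}$.

Let $k$ attain the maximum in (8). Put $K=\{1,\dots,\lceil k/L\rceil\}$, $A=\mathcal H_0\setminus K$ and $B=\|\beta^0_K\|$. Then $t_AB^2\le4|K|\sqrt{mL}=o(n)$. With probability tending to one, (19) holds for $A$ and for all $A_h$, $h\in K$.

We first show that the vectors $v_h$, $h\in K$, are close to $v_A$. Let $v^\circ$ be the least-norm maximizer of $\langle Y-X_K\beta_K^0,v\rangle$ over $\mathcal V_A$. It is independent of $X_K$, so by (16) it lies in $\mathcal V_{\mathcal H_0}$ with probability tending to one. On that event,

$$V_A-V_{\mathcal H_0}\le\langle Y,v_A-v^\circ\rangle\le\langle X_K\beta_K^0,v_A-v^\circ\rangle=\frac{B^2}{\sigma_A}\langle g_A,v_A\rangle+O_P(B)=o_P\Big(\frac n{\sqrt{t_A}}\Big).$$

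Here we used that $X_K\beta^0_K-(B^2/\sigma_A)g_A$ is independent of $(Y,X_A)$ and has covariance at most $B^2I$. For $h\in K$, the unit vector $v_h$ lies in $\mathcal V_A$, and $\langle Y,v_h\rangle=V_{A_h}\ge V_{\mathcal H_0}$. So (17) gives $\frac12\|r\|\,\|v_A-v_h\|^2\le V_A-V_{\mathcal H_0}$, where $r$ is a residual for $V_A$. By (19), $\max_{h\in K}\|v_A-v_h\|=o_P(1)$.

The vectors $v_h-v_A$ and $v_h+v_A$ are orthogonal and independent of $X_h'$. Hence $Q_h-\|X_h'^\top v_A\|^2$ equals $\|v_h-v_A\|\,\|v_h+v_A\|$ times the inner product of two independent standard Gaussian vectors in $\mathbb R^{m-1}$. By polarization and (12), this difference is $o_P(\sqrt{mL})$, uniformly in $h\in K$.

Given $(Y,X_A)$, the variables $\|X_h'^\top v_A\|^2$, $h\in K$, are independent $\chi^2_{m-1}$. Since $\log|K|\ge\log k-\log L$, Lemma 6.1 yields an $h\in K$ with $Q_h\le m-2\sqrt{m\log k}+o_P(\sqrt{mL})$. Moreover $t_hb_h^2\le(2-\nu)\sqrt m(\sqrt L+\sqrt{\log k})$. By (20),

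$$\|X_h^\top v_h\|^2\le m+(2-\nu+o_P(1))\sqrt{mL},$$

which is less than $a^2$ with probability tending to one. □

*Proof of Theorem 4.2.* Draw a uniformly random injection $\pi:\{1,\dots,s\}\to\mathcal H$ and independent blocks $\beta_{\pi(k)}\sim N(0,\gamma_kI_m)$, where $\gamma_k=b_k^2/m$. Set the other blocks to zero. By (10) and (11), $\beta\in\mathcal B$ with probability tending to one. It is therefore enough to show that the probability of correct selection under this prior tends to zero. Given $(\pi,X)$, we have $Y\sim N(0,\Sigma)$, where

$$\Sigma=\sigma^2I+\sum_k\gamma_kX_{\pi(k)}X_{\pi(k)}^\top.$$

In Steps 1–3 we take $\pi(k)=k$, by symmetry. Put $t=(1-\nu/2)t_*$ and $S=\operatorname{tr}\Sigma^{-1}$.

*Step 1: we may assume that $S/t\to1$ in probability.* By eigenvalue interlacing, adding an observation increases $S$ by an amount in $[0,\sigma^{-2}]$. Also $S\ge(n-sm)/\sigma^2$. Let $n'$ be the least sample size with $\mathbb ES\ge t$. At that sample size, $\mathbb ES\le t+\sigma^{-2}$ and $n'\le sm+\sigma^2t+1$. The Efron–Stein inequality over the rows and (15) give $\operatorname{Var}S\le n'/\sigma^4=o(t^2)$. So $S/t\to1$ in probability.

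For a column $x$ of an active block $X_k$, let $\Sigma_x=\Sigma-\gamma_kxx^\top$ and $q_x=x^\top\Sigma_x^{-1}x$. By the Sherman–Morrison formula,

$$n'=\operatorname{tr}(\Sigma^{-1}\Sigma)=\sigma^2S+\sum_{k=1}^s\ \sum_{x\text{ in }X_k}\frac{\gamma_kq_x}{1+\gamma_kq_x}.$$

Given $\Sigma_x$, the variable $q_x$ has mean $\operatorname{tr}\Sigma_x^{-1}\in[S,S+\sigma^{-2}]$ and variance at most $2\sigma^{-2}\operatorname{tr}\Sigma_x^{-1}$. So $q_x/t\to1$ in probability, at a rate that does not depend on $x$. Taking expectations, $n'\ge(1-o(1))N_0(t)\ge(1-\nu)n_0\ge n$. A selector can ignore observations, so we may replace $n$ by $n'$.

*Step 2: near orthogonality.* Let $k$ attain the maximum in (8). Consider $Z=[X_i,X_j]$ for distinct $i,j\in\{1,\dots,k\}\cup\mathcal H_0^c$. We claim that, uniformly over these pairs,

$$\|Z^\top\Sigma^{-1}Z-tI\|=o_P(t). \tag{23}$$

Write $\Sigma=\Sigma_-+Z\Gamma Z^\top$, where $\Sigma_-$ omits the groups $i,j$, and $\Gamma$ is diagonal with $t\|\Gamma\|\le4\sqrt{L/m}$. By interlacing and (15), $0\le\operatorname{tr}\Sigma_-^{-1}-S\le2m/\sigma^2=o(t)$. Condition on $\Sigma_-$ and apply (12) on a $1/4$-net of the unit sphere of $\mathbb R^{2m}$. Outside probability $e^{-m}$,

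$$\|Z^\top\Sigma_-^{-1}Z-(\operatorname{tr}\Sigma_-^{-1})I\|\le C\Big(\sigma^{-1}\sqrt{m\operatorname{tr}\Sigma_-^{-1}}+m\sigma^{-2}\Big)=o_P(t).$$

There are at most $e^{2L}=o(e^m)$ pairs. The identity $Z^\top\Sigma^{-1}Z=((Z^\top\Sigma_-^{-1}Z)^{-1}+\Gamma)^{-1}$ now proves (23).

*Step 3: a swap that increases the likelihood.* Let $\xi_i=X_i^\top\Sigma^{-1}Y/\sqrt t$ and $W_i=(\|\xi_i\|^2-\mathbb E[\|\xi_i\|^2\mid X])/(2\sqrt m)$. Given $X$, the $\xi_i$ are jointly centered Gaussian with covariances $X_i^\top\Sigma^{-1}X_j/t$. By (23) and (10), $\|\xi_i\|^2=(1+o_P(1))m$ uniformly over the indices of Step 2. By Lemma 6.1, there are $j\notin\mathcal H_0$ and $h\le k$ with

$$W_j-W_h\ge\sqrt L+\sqrt{\log k}-o_P(\sqrt L).$$

Move the label $h$ to position $j$, and let $\Lambda$ be the resulting increase in log-likelihood. Put $Z=[X_j,X_h]$, $\xi=(\xi_j,\xi_h)$, $J=\operatorname{diag}(I_m,-I_m)$, $P=Z^\top\Sigma^{-1}Z/t$ and $p=\gamma_ht$. The new covariance is $\Sigma+\gamma_hZJZ^\top$, so the Woodbury and determinant identities give

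$$2\Lambda=p\,\xi^\top(J+pP)^{-1}\xi-\log\det(I+pJP).$$

Here $\|P-I\|=o_P(1)$ and $\sqrt L\le p\sqrt m\le(2-\nu)(\sqrt L+\sqrt{\log k})$, so $p\to0$. Second-order expansions give

$$\|(J+pP)^{-1}-J+pI\|=o_P(p),\qquad\log\det(I+pJP)=p\operatorname{tr}(JP)-(1+o_P(1))mp^2.$$

Since $\xi^\top J\xi-\operatorname{tr}(JP)=2\sqrt m(W_j-W_h)$,

$$2\Lambda=p\sqrt m\,\big\{2(W_j-W_h)-(1+o_P(1))p\sqrt m\big\}\ge(\nu-o_P(1))L.$$

*Step 4: change of measure.* For fixed data, call $\pi$ improvable if moving one label to an unused position multiplies its likelihood by at least $e^{\nu L/3}$. For each improvable $\pi$ with range $\widetilde{\mathcal H}$, choose one such modification $\pi'$. The map $\pi\mapsto\pi'$ is injective, because $\pi'$ and $\widetilde{\mathcal H}$ determine the moved label and the vacated position. Hence these $\pi$ have total posterior probability at most $e^{-\nu L/3}$. By Step 3, the true $\pi$ is improvable with probability tending to one. The probability of correct selection is therefore at most $e^{-\nu L/3}+o(1)$. □

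## 6. Appendix

We use the following comparison (Thrampoulidis et al., 2015, Theorem 3). Let $\mathcal S_1,\mathcal S_2$ be compact and $f$ continuous. Let the matrix $\mathbf G$ and the vectors $H,\tilde G$ have independent standard normal entries. Put

$$\Phi=\min_{x\in\mathcal S_1}\max_{v\in\mathcal S_2}\ v^\top\mathbf Gx+f(x),\qquad \phi=\min_{x\in\mathcal S_1}\max_{v\in\mathcal S_2}\ \|x\|\langle H,v\rangle+\|v\|\langle\tilde G,x\rangle+f(x).$$

Then $\mathbb P(\Phi<c)\le2\mathbb P(\phi\le c)$ for every $c$. If the two sets and $f$ are convex, then also $\mathbb P(\Phi>c)\le2\mathbb P(\phi\ge c)$.

*Proof of Lemma 5.1.* *Step 1: definition of $t_A$.* Let $\mathsf p$ be the projection onto the ball of radius $a$ in $\mathbb R^m$. For $y\sim N(\vartheta,I_m)$ with $\|\vartheta\|^2=x$, let $\mathcal R(x)=\mathbb E\|y-\mathsf p(y)-\vartheta\|^2$. The divergence of $\mathsf p$ is $m$ inside the ball and $(m-1)a/\|y\|$ outside. By Stein's identity,

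$$0\le\mathcal R(x)-\mathbb E\varphi(\|y\|^2)\le2,\qquad\varphi(q)=\min(q,a^2)-m+2m(1-a/\sqrt q)_+.$$

The map $u\mapsto\varphi(u^2)$ is $2a$-Lipschitz, so (11) gives $\mathcal R(x)=\varphi(m+x)+O(\sqrt m)$. We have $\varphi(m)=0$, and for $q\ge m$ the ratio $\varphi'(q)/(m/q)^{3/2}$ lies between $1$ and $(a^2/m)^{3/2}=1+o(1)$. Integrating, uniformly in $x\ge0$,

$$\mathcal R(x)=(1+o(1))\,m\psi(x/m)+O(\sqrt m). \tag{24}$$

Since $s\sqrt m=o(n)$, the continuous function $t\mapsto\sigma_A^2t+\sum_{k\in A}\mathcal R(tb_k^2)$ starts below $n$. It tends to infinity, so it equals $n$ at some $t_A>0$. Then (24) gives (18).

It suffices to prove (19) along an arbitrary sequence $A\in\mathcal A$. If $A$ is empty, then $\omega_A=n$ and $v_A=g_A/\|g_A\|$, and the claim follows from (10) and (11). Otherwise, multiply $Y$, $\beta^0$ and $\sigma$ by $\sqrt{t_A}$. This leaves $g_A$ and $v_A$ unchanged and reduces the problem to $t_A=1$. Write $\omega=\omega_A=\sigma_A^2\le n$, $\beta=\beta^0_A$ and $g=g_A$, and set

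$$\varepsilon_n=\sqrt{nL},\qquad\zeta=\sqrt{\varepsilon_n/\omega},\qquad u_\pm=(1\pm\zeta)\sqrt\omega,\qquad\eta=\min\Big(\frac\omega n,\frac n{10sm}\Big).$$

Then $\zeta\to0$. Also $\eta n\gg\varepsilon_n$, because $n^2/(sm)$ is at least a constant multiple of $\varepsilon_n\sqrt{n/m}$.

*Step 2: the auxiliary problem.* Let $f(\delta)=a\sum_{k\in A}\|\beta_k+\delta_k\|$, and let $\mathbb B$ be the ball $\|\delta\|\le5\sqrt n$. For $\mathcal D=\mathbb B$ or $\partial\mathbb B$, define

$$\Phi(u,\ell,\mathcal D)=\min_{\delta\in\mathcal D}\ \ell\|ug-X_A\delta\|+f(\delta).$$

This has the form above, with $\mathbf G=[g,-X_A]$, $\mathcal S_1=\{u\}\times\mathcal D$ and $\mathcal S_2$ the ball of radius $\ell$. Its auxiliary value is

$$\phi(u,\ell,\mathcal D)=\min_{\delta\in\mathcal D}\ \ell\Big(\|H\|\sqrt{u^2+\|\delta\|^2}-\langle G,\delta\rangle+uG_0\Big)_++f(\delta).$$

We use only $\ell\le2$ and $u\le2\sqrt n$. The term $uG_0$ then changes $\phi$ by $O_P(\sqrt n)$, and we absorb it into the errors below.

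Put $z_k=\mathsf p(\beta_k+G_k)$, $D=G-z$ and $F=\langle z,\beta\rangle$. By the choice of $t_A$, $\mathbb E\|D\|^2=n-\omega$. As $D$ is 1-Lipschitz in $G$, the Poincaré inequality gives

$$\|D\|^2=n-\omega+O_P(\sqrt n),\qquad\|H\|^2=n+O_P(\sqrt n).$$

By (16), with probability tending to one, $\|G_k\|\le a$ for all $k$, and so $\|G\|^2\le2sm$. If $\|\beta_k+G_k\|\ge a$, then $\|G_k-D_k\|=a\ge\|G_k\|$, whence $\langle G_k,D_k\rangle\le\|D_k\|^2/2$. Otherwise $D_k=-\beta_k$, and $\langle G_k,D_k\rangle\le\|D_k\|^2/2+\langle G_k,\beta_k/b_k\rangle^2/2$. Since $s=o(n)$, summing gives $\langle G,D\rangle\le0.6n$ with probability tending to one.

We have $f(\delta)\ge F+\langle z,\delta\rangle$, with equality at $\delta=D$. For $u\in\{\sqrt\omega,u_\pm\}$, the expression under the positive part is positive at $\delta=D$. Evaluating there and using $xy\le(x^2+y^2)/2$,

$$\phi(u,1,\mathbb B)-F\le\|H\|\sqrt{u^2+\|D\|^2}-\|D\|^2+O_P(\sqrt n)\le\frac{\omega+u^2}2+O_P(\sqrt n). \tag{25}$$

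In the other direction, the auxiliary objective minus $F$ is at least

$$\ell\|H\|\sqrt{u^2+\|\delta\|^2}-\|D+(\ell-1)G\|\,\|\delta\|\ \ge\ u\sqrt{\ell^2\|H\|^2-\|D+(\ell-1)G\|^2}, \tag{26}$$

provided the last radicand is non-negative. We use (26) three times, with $u=\sqrt\omega$. Each statement holds with probability tending to one.

- For $\ell=1$, the right side is $\omega+O_P(\sqrt n)$.
- For $\ell=1$ and $\delta\in\partial\mathbb B$, the left side is at least $5\sqrt n(\|H\|-\|D\|)\ge2\omega$.
- For $\ell=1+\eta$, the radicand is at least $\omega-\varepsilon_n+0.7\eta n-2\eta^2sm\ge\omega+0.4\eta n$. Since $\eta n\le\omega$, the right side is at least $\omega+\eta n/8$.

Combine these with (25) and write $\phi_0=\phi(\sqrt\omega,1,\mathbb B)$. With probability tending to one,

$$\begin{aligned}
\phi(\sqrt\omega,1,\partial\mathbb B)&\ge\phi_0+\omega-C\varepsilon_n,\\
\phi(\sqrt\omega,1+\eta,\mathbb B)&\ge\phi_0+\eta n/8-C\varepsilon_n,\\
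\phi(u_\pm,1,\mathbb B)&\le\phi_0+(u_\pm^2-\omega)/2+C\varepsilon_n.
\end{aligned} \tag{27}$$

*Step 3: transfer.* Each of the five values of $\phi$ is $C\sqrt n$-Lipschitz in $(H,G,G_0)$. By (10), it lies within $C\varepsilon_n$ of its mean outside probability $2e^{-2L}$. Hence the means satisfy (27) for large $n$, with a larger $C$. The comparison theorem then shows that (27) holds with $\Phi$ in place of $\phi$, outside probability $Ce^{-2L}$. Its second half is needed only for the convex set $\mathbb B$.

By the first inequality and convexity, every minimizer of $\|\sqrt\omega g-X_A\delta\|+f(\delta)$ lies in $\mathbb B$, so $\Phi_0=V_A$. Evaluating the objective with $\ell=1+\eta$ at such a minimizer, the second inequality gives $\eta\|r\|\ge\eta n/8-C\varepsilon_n$. Hence $\|r\|\ge n/9$.

Finally, weak duality gives

$$\Phi(u,1,\mathbb B)\ge\langle X_A\beta+ug,v_A\rangle=V_A+(u-\sqrt\omega)\langle g,v_A\rangle.$$

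The third inequality, used with both signs, yields $|\langle g,v_A\rangle/\sqrt\omega-1|\le\zeta/2+C\varepsilon_n/(\zeta\omega)\le C\zeta$. □

**Lemma 6.1.** *Let $L\to\infty$, $m/L\to\infty$ and $1\le k\le e^L$. Let $\xi_1,\dots,\xi_k\in\mathbb R^m$ be jointly centered Gaussian, with $\max_{i,j}\|\operatorname{Cov}(\xi_i,\xi_j)-1_{\{i=j\}}I\|\to0$. For either fixed sign, put $W_i=\pm(\|\xi_i\|^2-\mathbb E\|\xi_i\|^2)/(2\sqrt m)$. Then $\max_iW_i\ge\sqrt{\log k}-o_P(\sqrt L)$.*

*Proof.* Passing to subsequences, assume that $(\log k)/L\to c_0^2$ with $c_0\geq0$. If $c_0=0$, the claim follows from $W_1=O_P(1)$. Otherwise fix $c\in(0,c_0)$. Diagonalizing the covariances shows that, for each fixed real $u$ and uniformly in $i\ne j$,

$$L^{-1}\log\mathbb Ee^{u\sqrt LW_i}\to u^2/4,\qquad L^{-1}\log\mathbb Ee^{u\sqrt L(W_i+W_j)}\to u^2/2.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), the first limit gives $\mathbb P(W_i>c\sqrt L)=e^{-c^2L+o(L)}$. By Markov's inequality with $u=2c$, the second gives $\mathbb P(W_i>c\sqrt L,\,W_j>c\sqrt L)\le e^{-2c^2L+o(L)}$. The second moment inequality then yields $\mathbb P(\max_iW_i>c\sqrt L)\ge e^{-o(L)}$.

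Let $\tilde W_i=\pm(\|\xi_i\|-(\mathbb E\|\xi_i\|^2)^{1/2})$. Then $W_i$ is an increasing function of $\tilde W_i$, and the level $c\sqrt L$ for either one corresponds to the level $(c+o(1))\sqrt L$ for the other. For large $n$, $\max_i\tilde W_i$ is a 2-Lipschitz function of a standard Gaussian vector. By (10), its mean must be at least $(c-o(1))\sqrt L$, and it lies within $O_P(1)$ of that mean. Since $c<c_0$ was arbitrary, the claim follows. □
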